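# The Learning Curve of Online Reciprocal Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online reciprocal recommendation, the users of two parties log in at random and a matchmaker tries to uncover mutual likes. When the $n$ users of each party fall into $C$ clusters, the known algorithm spends about $nC$ rounds learning the clusters. Its guarantee applies only once an omniscient matchmaker would have found all $M$ matches. We ask how many matches can be uncovered by an arbitrary time $T$. We determine the minimax answer up to polylogarithmic factors for all $C\ge n^2/M$, provided no small set of users owns most of the matches. Random sampling is optimal until $T\approx n\sqrt C$. If $C\le M/n$, the number of matches then grows as $T^3$, and reaches the omniscient pace at $T\approx n^2\sqrt{C/M}$. A single efficient algorithm, which knows none of $T$, $C$ and $M$ and needs only approximate clusters, follows the whole curve.

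## 1 Introduction

On a dating or recruiting platform, a recommendation succeeds only if both people accept it. Each match therefore uses up some of the attention of two users. A bookseller can identify a few good books and offer them to every customer. A matchmaker cannot do this, because the recommended people have to log in and answer.

Vitale, Parotsidis and Gentile [1] introduced a sequential model of this problem. They showed that, without assumptions, $T$ rounds uncover only about $TM/n^2$ of the $M$ matches, as random sampling does. They then assumed that users form $C$ clusters according to the feedback they receive. Their algorithm SMILE uncovers $\Theta(M)$ matches when

$$T=\omega\Big(nC+\frac{n^3\log n}{M}\Big),\tag{1}$$

provided an Omniscient Matchmaker, who knows all preferences, would have uncovered all the matches by time $T$. They also proved that $\Omega(nC+M)$ rounds are needed to uncover $\Theta(M)$ matches.

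These results concern the end of the process. The experiments of [1], however, compare entire curves of matches against time, and users may leave a platform long before meeting everyone they would match with. This suggests a question: *what does the best possible curve look like?* In particular, must a matchmaker wait for $nC$ rounds before the clusters pay off?

We show that it need not, and we find the curve. Section 2 recalls the model. Section 3 gives a limitation that holds for every matchmaker and shows that the clusters are useless until each user has logged in about $\sqrt C$ times. Section 4 gives an algorithm that meets this limitation at all horizons simultaneously, up to polylogarithmic factors. It also shows that, for $n^2/M\ll C\ll M/n$, the time needed to reach the omniscient pace is essentially the *geometric mean* of the two terms in (1). The proofs are in the appendices.

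## 2 Preliminaries

We use the model of [1]. There are a set $B$ of $n$ boys and a set $G$ of $n$ girls. For users $v,v'$ on opposite sides, the hidden sign $\sigma(v,v')$ is $+1$ if $v$ likes $v'$ and $-1$ otherwise. A *match* is a pair who like each other. The matches form the matching graph $\mathcal M$, which has $M$ edges.

In each round a uniformly random boy $b$ logs in, and the matchmaker chooses a girl $g$ and observes $\sigma(b,g)$. We say that $b$ *rates* $g$. Then a uniformly random girl logs in and rates a boy chosen by the matchmaker. A match is uncovered once both of its ratings have been observed. We write $M_T(A)$ for the number of matches that algorithm $A$ uncovers in $T\le n^2$ rounds. The Omniscient Matchmaker uncovers $M_T^*\le\min\{T,M\}$. Throughout,

$$\lambda=T/n$$

is the expected number of logins per user. Logarithms are natural, and $n$ is sufficiently large.

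For two users on the same side, $\operatorname{dist}(v,v')$ is the number of users who like exactly one of them. This is the Hamming distance between the feedback vectors they receive. The covering numbers of these vectors at radius $\rho$ are $C^G_\rho$ for the girls and $C^B_\rho$ for the boys. If both are at most $C$, each side splits into at most $C$ *clusters* of diameter at most $2\rho$.

**Definition 1.** Fix a constant $\kappa\ge320$. We call $\sigma$ *balanced* if at least half of the matches survive the deletion of any set of at most $n/\kappa$ users. For $1\le d\le n$, the class $\Sigma(n,d,C)$ consists of all balanced $\sigma$ such that

$$\frac{nd}2\le M\le 2nd\qquad\text{and}\qquad C^G_\rho,\,C^B_\rho\le C\quad\text{at }\rho=\frac{d}{512\log n}.$$

Thus $d$ is roughly the number of matches per user. Hidden constants may depend on $\kappa$. The radius is within a logarithmic factor of the limit $\rho=o(M/n)$ identified in [1].

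Some form of balance is needed. If $d$ girls match every boy and there are no other matches, then even $\mathbb EM^*_T$ is at most $\lambda d=TM/n^2$.

On $\Sigma(n,d,C)$, in contrast, $\mathbb EM_T^*=\Theta(\min\{T,M\})$ whenever $T=\omega(n\log n)$. To see this, delete the users of degree above $2\kappa M/n$, split the remaining edges into at most $2\kappa M/n$ matchings, and serve the $\lfloor\lambda/8\rfloor$ largest ones (see Lemma 1).

## 3 General Limitations

The curve we are looking for is

$$\Phi(T)=\min\left\{T,\ \ nd,\ \ \lambda d\left(1+\frac{\min\{\lambda^2,\ \lambda d,\ n\}}{C}\right)\right\}.$$

Here $\lambda d\approx TM/n^2$ is the yield of random sampling, and the factor multiplying it is the gain from learning. When $n/d\le C\le d$, the curve has four stretches.

| Logins per user | Order of $\Phi(T)$ | Behavior |
|---|---|---|
| $\lambda\le\sqrt C$ | $\lambda d$ | random sampling |
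| $\sqrt C\le\lambda\le\sqrt{Cn/d}$ | $\lambda^3d/C$ | cubic growth |
| $\sqrt{Cn/d}\le\lambda\le d$ | $T$ | omniscient pace |
| $\lambda\ge d$ | $M$ | matches exhausted |

When $C>d$, the ratio $\Phi(T)/T$ levels off at about $d/C$, and the matches are exhausted only at $T\approx nC$. If moreover $d<\sqrt n$, a quadratic stretch appears.

**Theorem 1.** *Let $1\le d\le n$ and $n/d\le C\le n$. There is a distribution over $\Sigma(n,d,C)$ such that, for every algorithm $A$ and every $T\ge n\log n$,*

$$\mathbb EM_T(A)=O\left(\lambda d\left(1+\frac{\min\{\lambda^2,\ \lambda(d+\log n),\ n+C\log n\}}{C}\right)\right).$$

*In particular $\mathbb EM_T(A)=O(\Phi(T)\log n)$, and the factor $\log n$ can be dropped if $d\ge\log n$ and $C\le n/\log n$.*

The distribution is essentially the one in Theorem 4 of [1]: girls like everyone, and each boy likes a random set of clusters of girls. The third term of the minimum corresponds to the argument given there.

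The first two terms are new, and arise as follows. Blind exploration finds about $\lambda d$ likes. Each of them can be compared only with the roughly $\lambda$ other ratings of the same boy. About $C$ comparisons are needed to find two girls of one cluster. So only about $\lambda^2d/C$ girls ever become predictable, and each of them contributes about $\min\{\lambda,d\}$ matches at most.

## 4 Matching before the clusters are known

Suppose that $C\le d$ and that we can spend $u$ logins per user. We want to beat random sampling by a factor $\gamma\approx u^2/C$. In this overview we ignore logarithms.

A boy who rates $u$ girls supplies one observation for each of about $u^2$ pairs of girls. Testing whether two girls are within distance $r$ takes about $n/r$ observations. Our budget therefore buys $ru^2$ tests at scale $r$, enough to compare $\gamma r$ girls with $C$ references. We can group *everyone* at the coarse scale $R=n/\gamma$, or *a few* users at the fine scale $d$.

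Each option has a weakness. A typical user has only $d\ll R$ matches, so replacing her by a proxy at distance $R$ may erase all of them. Fine groups do predict likes, but almost all of those likes may be unrequited, and the few grouped users lack the logins to check them.

We use all the scales in between. Take a match $(b,g)$ that the coarse proxies miss, say because $b$ dislikes the coarse proxy of $g$. At some scale $r$, he likes a proxy at distance $r$ from $g$ and dislikes one at distance $2r$. Only $O(r)$ boys show this inconsistency. So $nu/r$ boys can be screened through the two proxies, while $g$ herself rates only the $O(u)$ who pass. Since $\gamma r$ girls can be grouped at this scale, we screen $\gamma nu$ pairs, whatever $r$ is.

**Related work.** We know of no improvement on the bounds of [1] for this model. Recent work on reciprocal recommendation, such as [7], optimizes recommendation lists from preferences that have already been estimated. Capacity constraints appear in low-rank bandits [6], where the same allocation may be repeated.

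One-sided recommendation without repetition is much better understood [2, 3, 4, 5], but behaves differently. With $n$ users and $C$ random item types, Bresler and Karzand [3] obtain a cold-start time of $\tilde O(1+C/n)$ ratings per user, because a few clustered items can serve everyone. Theorem 1 shows that reciprocity raises this to $\Omega(\sqrt C)$.

We borrow several ingredients:

- Attaching items to a net, cutting the cells into small groups and testing a group with one rating come from [2]. Clustering only some of the types comes from [3].
- Lemma 5 is an average-case form of the known lower bound for clustering with same-cluster queries (see [8]).
- The exchange rate between one query of size $u$ and $u^2$ pairwise queries is familiar from clustering with subset queries [9].
- Our proxies are stable for the same reason as the exponential mechanism [10], and the passage through dyadic scales is a form of chaining.

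### 4.1 An Efficient Algorithm

Our algorithm is called WINK (Weighing Inconsistencies among Near Kin). It works in batches. A *batch of width $w$* is a set of requested ratings, at most $w$ from each user. It is allotted $8nw$ rounds, and spare logins are used arbitrarily. Below, $u,k,\gamma,r,R$ are powers of two, and $c_1\ge1$ is a large absolute constant.

> **Algorithm WINK.** For $u=1,2,4,\dots$ up to $n$, run the following epoch with batches of width $w=\lceil c_1u\log^3n\rceil$.
>
> 1. Identify each side with $\mathbb Z_n$ and draw $u$ distinct random shifts. Run *Verify* on the pairs $(b,g)$ for which $g-b$ is one of the shifts.
> 2. For all $k\ge u$ and $\gamma\ge1$ with $\gamma k\le\min\{u^2,n\}$:
>    - Let $R$ be the largest power of two not exceeding $n/\gamma$.
>    - On each side, draw a *reference list* $X$ of $k$ independent uniform users.
>    - Run *Pair*.
>    - For $r=2^{-7},2^{-6},\dots,R/2$, run *Contrast*$(r)$, and run it again with the sides exchanged.

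For a user $v$, let $K_r(v,\cdot)$ be the distribution on the entries of the reference list of $v$'s side given by

$$K_r(v,x)\ \propto\ n^{-\min\{\operatorname{dist}(v,x)/r,\ 3\}}.$$

Let $\hat K_r$ be defined in the same way from estimated distances.

> ***Verify*** (a set of candidate pairs). Discard every user who is in more than $w$ candidate pairs. In one batch, request both ratings of each remaining pair.

> ***Group***$(Y,Z,r,s)$, for a sublist $Y$ of $X$ (the *seeds*) and a set $Z$ of users on the same side. Let $\tau=r/\log n$.
>
> 1. Estimate all distances between $Y$ and $Z\cup X$ by Lemma 2, with block size $u$, accuracy $\tau$ and cap $6r$.
> 2. Attach each $v\in Z$ to the first seed at estimated distance at most $2\tau$, if there is one. Cut the users attached to each seed into *groups* of size $s$, with at most one smaller group.
> 3. For each group, with seed $y$, independently draw a *near proxy* from $\hat K_r(y,\cdot)$ and a *far proxy* from $\hat K_{2r}(y,\cdot)$.

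> ***Pair.***
>
> 1. On each side run *Group*$(X,Z,R,\gamma)$, with $Z$ the whole side. Give the groups of each side distinct labels in $\mathbb Z_{3R}$.
> 2. Draw $u$ distinct random shifts from $\mathbb Z_{3R}$. Boy group $i$ *meets* girl group $j$ if $j-i$ is one of them.
> 3. Each grouped user rates the near proxies of the groups that his or her group meets.
> 4. *Verify* the pairs whose groups meet and in which each user likes the other's near proxy.

> ***Contrast***$(r)$. Let $L=\max\{u,r\}$, $\ \ell=\min\{k,L\}$ and $N=\gamma\max\{k,r\}$.
>
> 1. Let $Y$ consist of $\ell$ distinct random positions of the girls' list, and let $Z$ be a random set of $N$ girls. Run *Group*$(Y,Z,r,u)$. Give the groups distinct labels in $\{1,\dots,2L\}$.
> 2. Each boy independently draws $u$ distinct labels and rates both proxies of the groups carrying them.
> 3. *Verify* the pairs $(b,g)$ such that $b$ drew the group of $g$, likes its near proxy and dislikes its far proxy.

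A call whose estimation batch would be wider than $w$ is skipped, and its rounds are left idle. Appendix B.2 checks that there are always enough labels. The computation is polynomial in $n$.

**Theorem 2.** *Let $1\le d\le n$ and $n/d\le C\le n$. For every $\sigma\in\Sigma(n,d,C)$ and every $T=\omega(n\log^6n)$,*

$$\mathbb EM_T(\mathrm{WINK})=\Omega\big(\Phi(T/\log^6n)\big).$$

Since $\Phi(aT)\le a^3\Phi(T)$ for $a\ge1$, Theorems 1 and 2 answer our question. We write $\tilde\Theta$ for equality up to polylogarithmic factors in $n$.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$\sup_A\ \min_{\sigma\in\Sigma(n,d,C)}\mathbb EM_T(A)=\tilde\Theta(\Phi(T)),$$

*and WINK attains this value at all such horizons simultaneously.*

WINK is therefore also minimax optimal, in the same sense, for the area criterion $\sum_{t\le T}M_t(A)$ proposed in [1].

### 4.2 Reaching the Omniscient Pace

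When everyone can be grouped at the fine scale, a tuned version of *Pair* wastes almost no logins. The next theorem does not assume balance. Let $M(D)$ be the largest number of matches that can be chosen with no user in more than $D$ of them.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1)$, let $D\le n$ be a positive integer, and suppose that $C\le\epsilon^2D$ and*

$$\frac{c}{\epsilon^3}\left(\sqrt{\frac{Cn\log n}{D}}+\frac{n\log n}{D}\right)\le\lambda\le D.$$

*Then there is a polynomial-time algorithm $A$ which, given $\epsilon,C,D,T$, achieves*

$$\mathbb EM_T(A)\ge\left(\frac{M(D)}{nD}-c\epsilon\right)T$$

*on every $\sigma$ with $C^G_{\epsilon D},\,C^B_{\epsilon D}\le C$.*

**Corollary 2.** *Let $d=o(n)$, $\ (n/d)\log n\le C=o(d)$ and $n\log n\le T\le nd$. Put $T_0=n\sqrt{Cn/d}$.*

1. *If $T=o(T_0)$, every algorithm has $\mathbb EM_T=o(T)$ on some $\sigma\in\Sigma(n,d,C)$.*
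2. *If $T=\omega(T_0\sqrt{\log n})$, one can achieve $\mathbb EM_T=\Omega(T)$ on all of $\Sigma(n,d,C)$. On its members with $d$-regular $\mathcal M$, one can achieve $(1-o(1))T$.*

**Remark 1.** Up to a constant, $T_0\sqrt{\log n}$ is the geometric mean of the two terms in (1). For example, take $d=n^{0.9}$ and $C=n^{0.7}$. Learning starts to pay at $T\approx n^{1.35}$, and the omniscient pace is reached at $T\approx n^{1.4}$. With $C$ representatives, the learning phase of SMILE lasts about $n^{1.7}$ rounds. This is consistent with the $\Omega(nC)$ bound of [1], which concerns uncovering a constant fraction of *all* matches.

**Remark 2.** Theorem 2 is also new at the end of the curve, where it yields $\Omega(M)$ matches from clusters of radius $\Theta(d/\log n)$. The bound of [1] on the number of representatives contains a term of order $\rho(n/d)\log n$, which is $\Theta(n)$ at that radius. On the other hand, the guarantee for SMILE holds with high probability and does not assume balance.

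## 5 Conclusions and Open Problems

We have determined, up to polylogarithmic factors, the minimax curve of matches against time under clusterability of received feedback. Its shape reflects two features of the model: only the ratings of a single user can be compared directly, and a recommended user can answer only so often.

The following questions remain open.

1. We do not determine the curve for $C<n/d$. There Theorem 2 applies with $C$ replaced by $\lceil n/d\rceil$, but we have no matching limitation.
2. We have not optimized the logarithms or constants in WINK. We also do not know whether the factor $\sqrt{\log n}$ in Corollary 2 is needed.
3. Comparisons grow quadratically with a user's logins, so unequal login rates may change the curve.

## A Ancillary Lemmas

### A.1 Batches and distances

**Lemma 1.** *If $w\ge\log n$, then with probability at least $1-2n^{-2}$ every user logs in at least $w$ times during $8nw$ given rounds.*

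**Proof.** Each count is binomial with mean $8w$. By the Chernoff bound it is below $w$ with probability at most $e^{-49w/16}\le n^{-3}$. ∎

**Lemma 2.** *Let $Y,Z$ be sets of users on one side, let $u\ge1$ be an integer, and let $0<\tau\le\min\{h,2n\}$. Put $P=\lceil|Y|/u\rceil\lceil|Z|/u\rceil$. One batch of width $O\big(u(1+Ph\tau^{-2}\log n)\big)$ gives estimates that, with probability at least $1-2n^{-2}$, satisfy*

$$\big|\min\{\widehat{\operatorname{dist}}(y,z),h\}-\min\{\operatorname{dist}(y,z),h\}\big|\le\tau\qquad\text{for all }y\in Y,\ z\in Z.$$

We call $u$ the block size, $\tau$ the accuracy and $h$ the cap. Estimates satisfying these inequalities are *accurate*.

**Proof.** Cut $Y$ and $Z$ into blocks of size at most $u$, giving $P$ pairs of blocks. Let $S=\min\{n,\lceil12nh\tau^{-2}\log n\rceil\}$. Put the users of the other side in a random order. Going around this order cyclically, assign the next $S$ users to each pair of blocks, and have them rate both blocks. The width is at most $2u\lceil PS/n\rceil$, as required.

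Each pair $(y,z)$ is thus assigned a uniformly random set of $S$ raters. Let $\Delta=\operatorname{dist}(y,z)$, and let the estimate $\hat\Delta$ be $n/S$ times the number of these raters who like exactly one of $y,z$. If $S=n$, the estimate is exact. Otherwise we use Chernoff bounds, which remain valid for sampling without replacement [11].

If $\Delta\le h$, then
$$\mathbb P(|\hat\Delta-\Delta|>\tau)\le2e^{-S\tau^2/(3nh)}\le2n^{-4}.$$
If $\Delta>h$, only the event $\hat\Delta<h-\tau$ matters. Its probability is at most
$$e^{-S(\Delta-h+\tau)^2/(2n\Delta)}\le e^{-S\tau^2/(2nh)}\le n^{-4}.$$
A union bound over the pairs completes the proof. ∎

### A.2 References and proxies

Given a partition of each side into at most $C$ clusters, call a user *represented* if the reference list contains a member of his or her cluster.

**Lemma 3.** *With lists of $k$ independent uniform users, the expected number of unrepresented users is at most $2Cn/k$.*

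**Proof.** A cluster of size $m$ contributes $m(1-m/n)^k\le me^{-km/n}\le n/k$. ∎

Now fix lists of length $k\le n$. For $r\ge2^{-7}$, call $v$ *$r$-covered* if some entry is within distance $3r/\log n$ of $v$. For $v'$ on the other side, define

$$e_r(v',v)=\mathbb P_{x\sim K_r(v,\cdot)}\big(\sigma(v',x)\ne\sigma(v',v)\big)$$

if $v$ is $r$-covered, and $e_r(v',v)=0$ otherwise. These numbers depend only on $\sigma$ and the lists.

**Lemma 4.** *Let $\beta=e^8$.*

*(i) For every $v$, we have $\sum_{v'}e_r(v',v)\le4r$.*

*(ii) Suppose the estimates in Group$(Y,Z,r,s)$ are accurate. Then every $v\in Z$ within distance $r/\log n$ of a seed is attached. Every attached $v$ is $r$-covered and $2r$-covered, and the laws of its near and far proxies are entrywise within a factor $\beta$ of $K_r(v,\cdot)$ and $K_{2r}(v,\cdot)$, respectively.*

**Proof.** (i) We may assume that $v$ is $r$-covered. The sum is then the expected distance from $v$ to $x\sim K_r(v,\cdot)$. Some entry has weight at least $e^{-3}$, while the entries farther than $3r$ have total weight at most $n^{-2}$. So the expected distance is at most $3r+e^3/n\le4r$.

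(ii) Let $\tau=r/\log n$. By accuracy, a distance of at most $\tau$ is estimated as at most $2\tau$, and an estimate of at most $2\tau$ implies a distance of at most $3\tau$. This proves the claims on attachment and covering.

Let $v$ be attached to $y$. For each entry $x$, the numbers $\widehat{\operatorname{dist}}(y,x)$ and $\operatorname{dist}(v,x)$ differ by at most $4\tau$ after capping at $3r$ or at $6r$. The corresponding weights differ by a factor of at most $n^{4\tau/r}=e^4$, and hence so do the normalizing sums. ∎

### A.3 Comparing random labels

**Lemma 5.** *Give the girls independent uniform labels in $\{1,\dots,C\}$. An adaptive algorithm makes a bounded, possibly random, number $Q$ of comparisons, each revealing whether two distinct girls have the same label. Let $F$ be the set of girls involved in a positive comparison. Then $\mathbb E|F|\le8\,\mathbb EQ/C$.*

**Proof.** Fix the algorithm's own randomness. Call a girl *fresh* if she has so far been in fewer than $C/2$ comparisons, all negative. Given the history and all other labels, the label of a fresh girl is uniform over the labels not carried by the girls she was compared with. There are more than $C/2$ of these. So a comparison involving a fresh girl is positive with conditional probability at most $2/C$.

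Hence, in expectation, at most $4\,\mathbb EQ/C$ girls enter $F$ while fresh. Every other member of $F$ has been in at least $C/2$ comparisons, and there are at most $4Q/C$ such girls. ∎

## B Proofs

### B.1 Proof of Theorem 1

Let $p=d/n$. Every girl likes every boy. The girls receive independent uniform labels in $\{1,\dots,C\}$, and $n_j$ denotes the number with label $j$. Independently for each boy $b$ and label $j$, with probability $p$ he likes all girls with label $j$, and otherwise he likes none of them. Thus $C^B_0=1$ and $C^G_0\le C$.

**The instance lies in the class.** Since $C\ge n/d$ and $d\ge1$, we have $\mathbb E\sum_jn_j^2\le n^2/C+n\le2nd$. Given the labels, $M$ has mean $nd$ and variance at most $np\sum_jn_j^2$. Hence $\operatorname{Var}M\le2nd^2$, and $|M-nd|\le nd/2$ with probability at least $1-8/n$.

Similarly, $\mathbb E\deg_{\mathcal M}(b)^2\le3d^2$ and $\mathbb E\deg_{\mathcal M}(g)^2\le2d^2$. With probability at least $3/4$, the squared degrees therefore sum to at most $20nd^2$. In that case, by Cauchy–Schwarz, any $n/\kappa$ users are involved in at most $nd\sqrt{20/\kappa}\le nd/4$ matches.

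So $\sigma\in\Sigma(n,d,C)$ with probability at least $1/2$. The required distribution is obtained by conditioning on this event, which at most doubles $\mathbb EM_T(A)$. We now work with the unconditioned distribution.

**Typical sizes.** A binomial variable with mean $\mu$ exceeds $t\ge6\mu$ with probability at most $2^{-t}$. Hence, except with probability $O(n^{-3})$:

- every user logs in at most $6\lambda$ times;
- every girl has at most $6(d+\log n)$ matches;
- every $n_j$ is at most $6(n/C+\log n)$.

The exceptional event contributes $O(1/n)$ to the expectation. We fix a login sequence with the first property.

**Deferred decisions.** When a boy $b$ rates a girl $g$ for the first time, toss a new coin $\xi_{b,g}$ that shows heads with probability $p$. Let $b$ like label $j$ exactly when the coin of the *first* girl with label $j$ that he rates shows heads. Preferences that are never determined in this way are drawn at the end. This produces the correct joint law of $\sigma$ and the run. The number $H$ of heads among the coins $\xi_{b,g}$ satisfies $\mathbb EH\le pT=\lambda d$.

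Every uncovered match $(b,g)$ can be charged to the head that made $b$ like the label of $g$. Thus

$$M_T(A)\le H\max_jn_j.\tag{2}$$

**Simulation by comparisons.** The run can be simulated by an algorithm that sees the coins but accesses the labels only through comparisons. When $b$ rates a new girl $g$, it compares $g$ with each girl $g'$ previously rated by $b$ for whom $\xi_{b,g}$ or $\xi_{b,g'}$ shows heads.

To see that this determines $\sigma(b,g)$, let $W$ be the set of girls rated by $b$ so far, including $g$, who share the label of $g$. The simulator knows whether $W$ contains a girl whose coin for $b$ shows heads. If it does not, the rating is negative. If it does, that girl has been compared with all the others rated by $b$. The simulator then knows $W$, and hence the coin of its first member.

Each head causes at most $6\lambda$ comparisons, so $Q\le6\lambda H$. The coins can be drawn in advance, independently of the labels. Lemma 5 therefore gives $\mathbb E|F|\le48\lambda^2d/C$.

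If $b$ rates $g$ positively although $\xi_{b,g}$ shows tails, then $g\in F$. A girl is in no more uncovered matches than she has logins or matches. So, outside the exceptional event,

$$M_T(A)\le H+6|F|\min\{\lambda,\ d+\log n\}.\tag{3}$$

Taking expectations in (2) and (3) proves the displayed bound of the theorem. The statements about $\Phi$ follow because $M_T(A)\le\min\{T,2nd\}$ on the class. ∎

### B.2 Proof of Theorem 2

**The procedures are well defined.** In Step 2 of WINK we always have

$$\gamma\le u\le k\le R,\qquad\gamma R\le n<2\gamma R.$$

A call to *Group* creates at most $|Y|+|Z|/s$ groups. In *Pair* this is at most $k+n/\gamma\le3R$. In *Contrast* we have $N\le\gamma R\le n$ and $N/u=\max\{\gamma k,\gamma r\}/u\le L$, so there are at most $\ell+N/u\le2L$ groups.

**Timing.** An epoch has $O(\log^3n)$ batches, so epoch $u$ ends by round $c_2nu\log^6n$ for a constant $c_2$. Fix the largest $u$ for which this is at most $T$. It suffices to show that epoch $u$ uncovers $\Omega(\Phi(nu))$ matches in expectation.

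The schedule of batches is fixed in advance. By Lemma 1, with probability $1-o(1)$ every user logs in often enough during every batch. This event depends only on the logins, which are independent of WINK's random choices. We condition on it.

**Choice of parameters.** Let $k$ be the least power of two with $k\ge\max\{u,8\kappa C\}$, and put

$$\gamma^*=\min\Big\{\frac{u^2}k,\ \frac{ud}k,\ \frac nk,\ \frac nd\Big\}.$$

We claim that $ud(1+\gamma^*)=\Omega(\Phi(nu))$. If $u\le8\kappa C$, this follows from $k\le16\kappa C$. Otherwise $k=u$ and $ud\ge Cd\ge n$, so
$$ud\gamma^*=\min\{u^2d,\ ud^2,\ nd,\ nu\}=\min\{nu,nd\}\ge\Phi(nu).$$

Step 1 of the epoch uncovers each match with probability $u/n$, which settles the case $\gamma^*<1$. Otherwise let $\gamma$ be the largest power of two not exceeding $\gamma^*$. Then $(k,\gamma)$ is tried in Step 2, and $d\le n/\gamma<2R$. We show that this iteration uncovers $\Omega(\gamma ud)$ matches in expectation.

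Let $r_0$ be the power of two in $(d/256,\,d/128]$. Then $2^{-7}\le r_0<R$, and the clusters have diameter at most $2\rho\le r_0/\log n$.

**No call at a scale $r\ge r_0$ is skipped.** By Lemma 2, the estimation batch at scale $r$ has width $O\big(u(1+Pr^{-1}\log^3n)\big)$. In *Pair*, $P\le2kn/u^2\le2n/\gamma\le4R$. In *Contrast*$(r)$ we have $|Z\cup X|\le2N$ and $\ell N=\gamma kL$, so

$$P\le\frac{2\gamma kL}{u^2}\le\frac{2\min\{u,d\}\max\{u,r\}}{u}\le2\max\{d,r\}\le512\,r.$$

In both cases the width is at most $w$ if $c_1$ is large enough.

**Good matches.** By Lemma 3 and Markov's inequality, with probability at least $1/2$ at most $n/(2\kappa)$ users are unrepresented. Fix such reference lists. A represented user is $r$-covered for every $r\ge r_0$.

Call a user $v$ *light* if $\deg_{\mathcal M}(v)\le d\log^2n$ and

$$\sum_{v'}e_r(v,v')\le r\log^2n\quad\text{for every power of two }r\in[r_0,R].$$

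By Lemma 4(i) and $M\le2nd$, each of these $O(\log n)$ conditions fails for $O(n/\log^2n)$ users. So at most $n/(2\kappa)$ users are not light. By balance, at least $M/2\ge nd/4$ matches join two represented light users.

Call such a match $(b,g)$ *good* if also $e_{r_0}(b,g)\le1/2$ and $e_{r_0}(g,b)\le1/2$. By Lemma 4(i), these conditions exclude at most $2n\cdot8r_0\le nd/8$ pairs. There are therefore at least $nd/8$ good matches. It remains to show that each good match $(b,g)$ is uncovered with probability $\Omega(\gamma u/n)$.

**Case 1: $e_R(b,g)\le1/2$ and $e_R(g,b)\le1/2$.** Consider *Pair*. With probability at least $1/2$ the estimates on both sides are accurate. Fix such estimates. They determine the groups, and both $b$ and $g$ are grouped by Lemma 4(ii). Their groups meet with probability $u/(3R)\ge\gamma u/(3n)$. Condition on this event, which is independent of the proxies.

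By Lemma 4(ii), $b$ likes the near proxy of $g$ with probability at least $1/(2\beta)$. The same holds, independently, with the roles exchanged. So $(b,g)$ is a candidate with probability at least $(2\beta)^{-2}$.

We now bound the number of candidates containing $b$. Any other girl group meets his group with conditional probability at most $u/(3R)$. A pair $(b,g')$ can be a candidate only if it is a match, or if one of its members rates the other's proxy differently from the other. By lightness and Lemma 4, the expected number of candidates containing $b$ is at most

$$\gamma+\frac u{3R}\Big(\deg_{\mathcal M}(b)+\beta\sum_{g'}e_R(b,g')+\beta\sum_{g'}e_R(g',b)\Big)=O(u\log^2n).$$

The same bound holds for $g$. Since $w\ge u\log^3n$, Markov's inequality shows that *Verify* discards $b$ or $g$ with probability $O(1/\log n)$. The match is therefore uncovered with conditional probability at least $(2\beta)^{-2}-o(1)$, as required.

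**Case 2: one of the two values exceeds $1/2$.** By symmetry, assume $e_R(b,g)>1/2$. Since $e_{r_0}(b,g)\le1/2$, there is a power of two $r\in[r_0,R/2]$ with

$$e_r(b,g)\le\tfrac12<e_{2r}(b,g).$$

Consider *Contrast*$(r)$, and fix a position of the list that holds a member of the cluster of $g$. The probability that this position is a seed and that $g\in Z$ is $(\ell/k)(N/n)=\gamma L/n$. Given such $Y$ and $Z$, the estimates are accurate with probability at least $1/2$, and then $g$ is grouped. Finally, $b$ draws her group with probability $u/(2L)$.

All of this happens with probability at least $\gamma u/(4n)$. Fix such $Y$, $Z$ and estimates, and condition on $b$ drawing the group of $g$.

By Lemma 4(ii), $b$ likes the near proxy of $g$ with probability at least $1/(2\beta)$. Independently, he dislikes her far proxy with probability at least $1/(2\beta)$. So $(b,g)$ is a candidate with probability at least $(2\beta)^{-2}$.

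If $(b',g')$ is a candidate, then $b'$ rates the two proxies of $g'$ differently, so he rates one of them differently from $g'$. Unless $b'=b$ and $g'$ is in the group of $g$, the pair is thus a candidate with probability at most

$$\frac{\beta u}{2L}\big(e_r(b',g')+e_{2r}(b',g')\big).$$

Recall that $r\le L$. By Lemma 4(i), the expected number of candidates containing $g$ is at most $1+6\beta u$. Since $b$ is light, the expected number containing $b$ is at most $u+\frac32\beta u\log^2n$. As in Case 1, the match is uncovered with conditional probability at least $(2\beta)^{-2}-o(1)$.

Summing over the good matches gives $\Omega(\gamma ud)$, which completes the proof. ∎

### B.3 Proof of Theorem 3

We may assume $\epsilon<1/c$, since otherwise the bound is trivial. The constants hidden below do not depend on $c$. Put

$$k=\lceil C/\epsilon\rceil\le2\epsilon D,\qquad\tau=2\epsilon D,\qquad s=\Big\lceil\frac n{\epsilon D}\Big\rceil\le\epsilon^2\lambda,\qquad\theta=\frac\lambda D.$$

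**The algorithm.**

1. Draw $k$ references on each side. Estimate their distances to all users of that side by Lemma 2, with accuracy $\tau$ and cap $4\tau$. Attach each user to the first reference at estimated distance at most $2\tau$, if there is one. This reference is the user's proxy.
2. Cut the users attached to each reference into groups of size $s$, with at most one smaller group. Let each boy group meet each girl group independently with probability $\theta$. Each grouped user rates the proxies of the groups met.
3. Call a pair a candidate if its groups meet and each member likes the other's proxy. By maximum flow, find a largest set $\Gamma$ of candidates with all degrees at most $\lfloor\lambda\rfloor$.
4. In the remaining rounds, show each user his or her partners in $\Gamma$, one per login.

**Steps 1 and 2 take $O(\epsilon T)$ rounds.** Let $S_0=n\log n/\tau$, and use block size $u=\min\{k,\lceil\sqrt{kS_0}\rceil\}$. Then $P\le4kn/u^2$, so the first batch has width

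$$O(u+kS_0/u)=O\big(\sqrt{kS_0}+S_0\big)=O(\epsilon\lambda).$$

There are at most $k+n/s\le3\epsilon D$ groups on each side. A given group therefore meets more than $6\epsilon\lambda$ groups with probability at most $e^{-\epsilon\lambda}\le n^{-3}$. So the second batch can also be given width $O(\epsilon\lambda)$.

Too few logins, inaccurate estimates and too many meetings have total probability $O(n^{-2})$. They change the expectations below by $O(1)$, and we disregard them.

**The set $\Gamma$ contains many matches.** By accuracy, every represented user is attached, and every attached user is within $3\tau$ of his or her proxy.

Take $M(D)$ matches with all degrees at most $D$. Let $\mathcal H$ consist of those among them that join attached users whose groups meet. By Lemma 3,

$$\mathbb E|\mathcal H|\ge\theta\big(M(D)-2\epsilon nD\big)=\theta M(D)-2\epsilon T.$$

Given the groups, each degree in $\mathcal H$ is a sum of independent variables in $[0,s]$, and its mean is at most $\lambda$. Its variance is thus at most $s\lambda$, and its expected excess over $\lfloor\lambda\rfloor$ is at most $1+\sqrt{s\lambda}=O(\epsilon\lambda)$. Deleting excess edges leaves a subgraph of $\mathcal H$ with degrees at most $\lfloor\lambda\rfloor$ and expected size at least $\theta M(D)-O(\epsilon T)$.

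Call a pair of attached users *wrong* if one of them rates the other differently from the other's proxy. There are at most $2n\cdot3\tau=12\epsilon nD$ wrong pairs. In expectation, at most $12\epsilon T$ of them belong to groups that meet. Any other pair whose groups meet is a candidate exactly when it is a match.

We subtract the wrong pairs once to bound $|\Gamma|$ from below, and once more to count the matches in $\Gamma$. This shows that $\Gamma$ contains at least $\theta M(D)-O(\epsilon T)$ matches in expectation.

**Most of $\Gamma$ is served.** The number $N_v$ of logins of user $v$ in Step 4 has mean $(1-O(\epsilon))\lambda$ and variance at most $\lambda$. The expected number of pairs of $\Gamma$ left with a missing rating is therefore at most

$$\sum_v\mathbb E(\lambda-N_v)^+\le2n\big(O(\epsilon\lambda)+\sqrt\lambda\big)=O(\epsilon T).$$

Since $\theta M(D)=T\,M(D)/(nD)$, the theorem follows. ∎

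### B.4 Proof of Corollary 2

By Theorem 1, every algorithm has $\mathbb EM_T/T=O\big(d/n+(T/T_0)^2\big)$ on some member of the class. This proves part 1.

For part 2, let $D=\lceil4\kappa d\rceil$. Fewer than $n/\kappa$ users have degree above $D$, so balance gives $M(D)\ge nd/4$. In the regular case take $D=d$ instead, so that $M(D)=nD$.

Let $\epsilon\to0$ slowly enough. Then $\epsilon D\ge\rho$ and $C\le\epsilon^2D$. The condition on $\lambda$ in Theorem 3 also holds, because $(n/d)\log n\le\sqrt{C(n/d)\log n}=o(\lambda)$ and $\lambda\le d\le D$. Theorem 3 now gives both claims. ∎

## References

[1] F. Vitale, N. Parotsidis, C. Gentile. Online reciprocal recommendation with theoretical performance guarantees. NeurIPS 2018. arXiv:1806.01182.

[2] G. Bresler, D. Shah, L. F. Voloch. Regret guarantees for item-item collaborative filtering. arXiv:1507.05371.

[3] G. Bresler, M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. arXiv:1711.02198.

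[4] M. Karzand, G. Bresler. Optimal sequential recommendations: exploiting user and item structure. arXiv:2504.19476.

[5] S. Pasteris, F. Vitale, M. Herbster, C. Gentile, A. Panisson. Adversarial online collaborative filtering. ALT 2024. arXiv:2302.05765.

[6] Y. E. Erginbas, S. Phade, K. Ramchandran. Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143.

[7] Y. Tomita. MODE: Mutual optimality in direct effects of reciprocal recommendations in matching markets. arXiv:2608.01731.

[8] A. Mazumdar, B. Saha. Clustering via crowdsourcing. arXiv:1604.01839.

[9] H. Black, E. Lee, A. Mazumdar, B. Saha. Clustering with non-adaptive subset queries. arXiv:2409.10908.

[10] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.
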